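\documentclass[aps,reprint,amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{Noisy random networks with fixed couplings and weak recurrence:\\ universality from timescales alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The timescales of a stochastic network decide which of its interactions carry information. Here, we ask how much of the behavior of a network can be set by its timescales when every coupling is random and fixed. We consider a slow visible layer that exchanges signals with a reservoir of $N$ noisy $\tanh$ units, with Gaussian couplings and recurrent gain $0<g<1/2$. Each reservoir unit may take one of two prescribed timescales, which can be arbitrarily close. We prove that, with probability tending to one as $N$ grows, changing the timescale of a small fraction of the units produces any prescribed continuous effective force on the visible layer, to any accuracy. As a consequence, a sufficiently slow visible layer can approximate any stationary density and, if this density has finite entropy and second moments, all of its mutual informations. The effective force does not depend on the timescales if noise, nonlinearity, or recurrence is removed. We then compare timescales with couplings. For $g\le 2/5$, order $k^2$ reservoir units suffice to reproduce, in mean square, the effect of any given coupling matrix of bounded norm among $k$ visible units. This order is optimal, even if the timescales can be tuned continuously in a fixed range.
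\end{abstract}

\maketitle

\section{Introduction}
\noindent The components of a complex system rarely relax at the same speed. Timescales differ across cortical areas \cite{gao}, across the loops of a signaling pathway \cite{brandman}, and across the species of an ecosystem \cite{hastings}. In artificial networks, training time constants together with synaptic weights improves performance \cite{quax,perez}. Nicoletti and Busiello have shown how such differences shape the statistics of a stochastic network \cite{prx,gauss,source}. When timescales are widely separated, a feedback interaction, from a slow to a fast variable, creates mutual information, whereas a direct interaction, from fast to slow, can only relay it. A fast layer in a loop with a slow one reduces to an effective self-interaction of the latter \cite{source}. Related ideas have been used to infer interactions from data \cite{raiola}. These works show that one set of couplings can support different functions under different timescales. They leave open how large this repertoire is.

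The analogous question has been answered for other parameters. Recurrent networks can emulate general dynamical systems \cite{maass}, including stochastic ones \cite{nartallo}, when their readouts or weights are designed, and suitably designed transport networks can approximate functions in their steady state \cite{lipka}. Closest to our problem are the universality theorems for networks with fixed random weights, in which one prunes connections or neurons \cite{malach}, tunes gains \cite{giannou}, or tunes biases \cite{williams}. Each of these operations changes what a unit transmits when its input is constant. A timescale does not. It multiplies the whole Fokker-Planck operator of its unit, so it affects neither the fixed points of a deterministic network nor the stationary state of a network at equilibrium. We are not aware of an earlier universality theorem for the stationary behavior of a random network in which only the timescales of the units are tuned.

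In this work, we prove such a theorem for a noisy random reservoir in a loop with a visible layer, an architecture familiar from reservoir computing \cite{jaeger}. We assume $\tanh$ units, Gaussian couplings, and a recurrent gain $0<g<1/2$. Moving a small fraction of the units of a large reservoir to a second timescale yields any continuous effective force (Theorem~\ref{thm:force}). Hence, a sufficiently slow visible layer can approximate any stationary density, and also its mutual informations when the density has finite entropy and second moments (Theorem~\ref{thm:law}). For $g\le2/5$, we show that order $k^2$ reservoir units suffice, and are in general needed, to imitate in mean square a $k\times k$ coupling matrix of bounded norm (Theorem~\ref{thm:size}).

The mechanism is the asymmetry between direct and feedback interactions, at a finite ratio of timescales. A slower unit averages the fluctuations of its neighbors, while a faster one follows them, and the nonlinearity turns this difference into a difference of mean responses. Several ingredients come from earlier work. That input fluctuations modulate the gain of a neuron is well known \cite{chance}. The Gaussian description of recurrent inputs is that of dynamical mean-field theory \cite{scs,bag}, and we prove the stationary, finite-size version that we need by the cavity method \cite{mpv}. Selecting units according to their random weights is the idea behind pruning theorems \cite{malach}, and our completeness argument adapts that of Cybenko and Hornik \cite{cybenko,hornik}.

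\section{Random networks with tunable timescales}
\noindent We first define the model and its effective force, and collect the stability estimates used throughout.

\subsection{Langevin equations and effective force}
\noindent The system consists of a visible layer $x\in\R^k$ and a reservoir $y\in\R^N$. Let $\phi=\tanh$, acting componentwise, and let $s=\phi(x)\in Q=[-1,1]^k$. The dynamics is
\begin{align}
\tau_h\,\dot y_h&=-y_h+\sum_{l=1}^N J_{hl}\,\phi(y_l)+m_h\cdot s+b_h+\sqrt{2D\tau_h}\,\xi_h\;,\qquad h=1,\dots,N\;,\label{eq:y}\\
\tau_x\,\dot x&=-x+\frac{a}{\sqrt N}\sum_{h=1}^N n_h\,\phi(y_h)+\sqrt{2\tau_x}\,\xi\;,\label{eq:x}
\end{align}
with independent standard white noises. As in \cite{source}, the noise is scaled so that each timescale only divides the Fokker-Planck operator of its own variable. In particular, a reservoir unit with constant input has stationary variance $D$ for every $\tau_h$.

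The couplings are drawn once, independently, and never modified:
\begin{equation}
J_{hl}\sim\mathcal N(0,g^2/N)\ \ (h\ne l),\qquad m_h\sim\mathcal N(0,\mathbb I_k/k),\qquad b_h\sim\mathcal N(0,1),\qquad n_h\sim\mathcal N(0,\mathbb I_k)\;,
\end{equation}
with $J_{hh}=0$. Throughout the paper, we fix
\begin{equation}
\label{eq:hyp}
0<g<1/2,\qquad D>0,\qquad a>0,\qquad \tau,\tau'>0,\quad\tau\ne\tau'\;.
\end{equation}
Positive constants $C$ and $c$ depend only on these five numbers and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The only freedom in the reservoir is the choice of a set $S\subset\{1,\dots,N\}$. Units in $S$ have $\tau_h=\tau'$, and all others have $\tau_h=\tau$. Since the noise is nondegenerate and the force is a bounded perturbation of a linear restoring force, the full system has a unique stationary distribution, and so does the reservoir when $s$ is frozen. Let $r^S_h(s)$ be the stationary mean of $\phi(y_h)$ at frozen $s$. For $\tau_x\to\infty$, the procedure of \cite{source} replaces the sum in Eq.~\eqref{eq:x} with the effective force
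\begin{equation}
\label{eq:F}
F_S(s)=\frac{a}{\sqrt N}\sum_{h=1}^N n_h\,r_h^S(s)\;.
\end{equation}
We justify this replacement in Section~\ref{sec:law}. Equivalently, $F_S$ is the stationary input-output map of the reservoir. The reservoir with a single timescale has force $F_\emptyset$.

\subsection{Stability of the reservoir}
\noindent Fix $\kappa\in(2g,1)$, taking $\kappa=0.82$ if $g\le2/5$ and $\kappa=g+1/2$ otherwise. By the standard bound on the norm of a Gaussian matrix \cite{vershynin}, the event $\mathcal E=\{\|J\|\le\kappa\}$ fails with probability at most $Ce^{-cN}$. On $\mathcal E$, since $|\phi'|\le1$, the difference $z$ of two solutions of Eq.~\eqref{eq:y} with the same noise obeys an equation of the form
\begin{equation}
\label{eq:lin}
\tau_h\dot z_h=-z_h+(A(t)z)_h+e_h(t)\;,\qquad\|A(t)\|\le\kappa\;,
\end{equation}
where $e$ is the difference of the inputs. Every solution of Eq.~\eqref{eq:lin} satisfies
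\begin{equation}
\frac12\frac{d}{dt}\sum_h\tau_hz_h^2\le-(1-\kappa)|z|^2+|z|\,|e|\;.
\end{equation}
Gr\"onwall's inequality then gives
\begin{equation}
\label{eq:path}
|z(t)|\le Ce^{-c(t-t_0)}|z(t_0)|+C\sup_{[t_0,t]}|e|\;.
\end{equation}
If $z$ and $e$ are stationary and square integrable, taking expectations gives instead
\begin{equation}
\label{eq:L2}
\E|z|^2\le(1-\kappa)^{-2}\,\E|e|^2\;.
\end{equation}

Let $u_h=m_h\cdot s+b_h$ be frozen, and let $\zeta_h$ be the stationary Ornstein-Uhlenbeck process that solves $\tau_h\dot\zeta_h=-\zeta_h+\sqrt{2D\tau_h}\,\xi_h$. By Eq.~\eqref{eq:path}, the solutions started from $y(t_0)=\zeta(t_0)$ converge as $t_0\to-\infty$. The limit is a stationary function of the noise, and it satisfies
\begin{equation}
\label{eq:filter}
y_h=u_h+\zeta_h+K_{\tau_h}\big[(J\phi(y))_h\big]\;,\qquad K_\theta f(t)=\frac1\theta\int_0^\infty e^{-t'/\theta}f(t-t')\,dt'\;.
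\end{equation}
Let $M$ be the matrix with rows $m_h$. On $\mathcal E$, for every $S$,
\begin{equation}
\label{eq:stab}
|r^S(s)-r^S(s')|\le C\|M\|\,|s-s'|\;,\qquad |r^S(s)-r^\emptyset(s)|^2\le C|S|\;.
\end{equation}
The first bound is Eq.~\eqref{eq:L2} with $e=M(s-s')$. For the second, apply Eq.~\eqref{eq:L2} to the units outside $S$. In the two networks, the inputs that they receive from $S$ differ by at most $2\sqrt{|S|}$ in norm. The units in $S$ contribute at most $4|S|$.

\subsection{When timescales have no effect}
\noindent Three simplifications of the model make $F_S$ independent of $S$ on $\mathcal E$. If $D=0$, the reservoir converges to the unique solution of $y=J\phi(y)+u$. If $\phi(y)$ is replaced by $y$, the mean solves $r=Jr+u$. If $g=0$, each $y_h$ is Gaussian with mean $u_h$ and variance $D$. No timescale appears in any of these expressions. Likewise, a network whose forces derive from a potential, with a common temperature, has the same Gibbs distribution for all timescales. Any effect of $S$ on $F_S$ therefore requires noise, nonlinearity, and recurrence, acting out of equilibrium.

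\section{Response of a unit as a function of its timescale}
\label{sec:cavity}
\noindent We now compute the mean response of a unit in a large reservoir. In this section, each unit has a label $(\tau_h,u_h,w_h)$, made of a timescale in $\{\tau,\tau'\}$, a constant input, and a square-integrable weight that does not enter the dynamics. The labels are independent and identically distributed, and independent of $J$ and of the noise. We define $y$ by Eq.~\eqref{eq:filter}, replacing $J$ with zero outside $\mathcal E$. For $\theta\in\{0,\tau,\tau'\}$, the filtered activities are
\begin{equation}
Y^\theta=\big(K_\theta\,\phi(y)\big)(0)\in[-1,1]^N\;,
\end{equation}
where $K_0$ is the identity.

\subsection{Silencing one unit}
\noindent Fix a unit $h$. Let $j$ be the $h$-th column of $J$, and let $\hat J$ be $J$ with this column set to zero, so that $\|\hat J\|\le\|J\|$. Define $\hat y$ and $\hat Y^\theta$ from $\hat J$ and the same noise, replacing $\hat J$ with zero if $\|\hat J\|>\kappa$. They are independent of $j$.

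\begin{lemma}
\label{lem:cavity}
Conditionally on the labels, $Y^\theta=\hat Y^\theta+R^\theta j+\rho^\theta$, where the matrix $R^\theta$ depends only on $\hat J$ and the noise, $\|R^\theta\|\le C$, and $\E|\rho^\theta|^2\le C/N$.
\end{lemma}

\begin{proof}
If $\|\hat J\|\le\kappa$, let $z$ be the solution, bounded on the whole time axis, of
\begin{equation}
\tau_l\dot z_l=-z_l+\sum_{i}\hat J_{li}\,\phi'(\hat y_i)\,z_i+j_l\,\phi(\hat y_h)\;.
\end{equation}
Otherwise, set $z=0$. By Eq.~\eqref{eq:path}, $z(t)$ is the image of $j$ under a matrix of norm at most $C$ that depends only on $\hat J$ and the noise. Thus every $z_l(t)$, including $z_h(t)$, is conditionally a centered Gaussian of variance at most $C/N$.

On $\mathcal E$, the stationary process $y-\hat y-z$ solves an equation of the form \eqref{eq:lin} with
\begin{equation}
e=\hat J\big[\phi(\hat y+z)-\phi(\hat y)-\phi'(\hat y)z\big]+j\big[\phi(\hat y_h+z_h)-\phi(\hat y_h)\big]\;,
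\end{equation}
where $\phi'(\hat y)z$ is a componentwise product. Since $|\phi''|\le1$ and $|j|\le\kappa$, we have $|e|^2\le2\sum_lz_l^4+2z_h^2$, whose mean is at most $C/N$. Applying Eq.~\eqref{eq:L2} for each $J$ in $\mathcal E$, we find $\E[|y-\hat y-z|^2\mathbf 1_{\mathcal E}]\le C/N$. Therefore
\begin{equation}
\rho=\phi(y)-\phi(\hat y)-\phi'(\hat y)z
\end{equation}
satisfies $\E[|\rho|^2\mathbf 1_{\mathcal E}]\le C/N$ at every time. Outside $\mathcal E$ we have $|\rho|\le2\sqrt N+C|j|$, which gives an exponentially small contribution. This proves the case $\theta=0$. Applying $K_\theta$ and Jensen's inequality proves the others.
\end{proof}

We use the lemma in two ways. Let $v$ be a vector that depends only on the labels, $\hat J$, and the noise, and let $\bar v\ge|v|$ depend only on the labels. Conditionally on the labels,
\begin{equation}
\label{eq:two}
\E\big[v\cdot(Y^\theta-\hat Y^\theta)\big]^2\le\frac{C\bar v^2}{N}\;,\qquad\E|Y^\theta-\hat Y^\theta|^4\le C\;.
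\end{equation}
The first bound holds because $v\cdot R^\theta j$ is conditionally Gaussian with variance at most $C\bar v^2/N$. The second follows from $|Y^\theta-\hat Y^\theta|^2\le|R^\theta j|^2+2(Y^\theta-\hat Y^\theta)\cdot\rho^\theta\le C|j|^2+4\sqrt N|\rho^\theta|$.

\subsection{Population averages}
\noindent With $Z$ a standard Gaussian variable, define
\begin{equation}
\label{eq:Phi}
\Phi(u,V)=\E\,\phi\big(u+\sqrt VZ\big)\;,\qquad V_\theta=D+\frac{g^2}{N}\,\E|Y^\theta|^2\;.
\end{equation}
The numbers $V_\theta$ are deterministic, and $|\partial_u\Phi|,|\partial_V\Phi|\le1$. As before, $r_h$ denotes the stationary mean of $\phi(y_h)$ given the couplings and the labels.

\begin{lemma}
\label{lem:lln}
For scalar or vector weights $w_h$,
\begin{equation}
\E\,\bigg|\frac1N\sum_hw_hr_h-\E\big[w_1\Phi(u_1,V_{\tau_1})\big]\bigg|^2\le\frac{C}{N}\,\E|w_1|^2\;.
\end{equation}
\end{lemma}

\begin{proof}
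It suffices to treat scalar weights. We split the randomness into $N$ independent blocks, where block $h$ contains the label of $h$, its noise, and the $h$-th column of $J$. The Efron-Stein inequality \cite{blm} states that $\mathrm{Var}\,G\le\sum_h\E(G-G_h)^2$ whenever $G_h$ does not depend on block $h$. When $h$ is silenced, the variables $\hat Y^\theta_l$ with $l\ne h$ do not depend on block $h$. Moreover,
\begin{align}
w\cdot Y^0-\sum_{l\ne h}w_l\hat Y_l^0&=w_h\hat Y^0_h+w\cdot(Y^0-\hat Y^0)\;,\\
|Y^\theta|^2-\sum_{l\ne h}(\hat Y_l^\theta)^2&=(\hat Y^\theta_h)^2+2\hat Y^\theta\cdot(Y^\theta-\hat Y^\theta)+|Y^\theta-\hat Y^\theta|^2\;.\label{eq:square}
\end{align}
By Eq.~\eqref{eq:two}, the second moments of these differences are at most $C\,\E w_1^2$ and $C$, respectively. Hence
\begin{equation}
\label{eq:var}
\mathrm{Var}\,\frac{w\cdot Y^0}{N}\le\frac{C\,\E w_1^2}{N}\;,\qquad\mathrm{Var}\,\frac{|Y^\theta|^2}{N}\le\frac CN\;.
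\end{equation}
On $\mathcal E$, the sum $\sum_hw_hr_h$ is the average of $w\cdot Y^0$ over the noise. The complement of $\mathcal E$ is independent of the labels and exponentially unlikely. It thus remains to evaluate $\E[w\cdot Y^0]/N=\E[w_1Y_1^0]$.

Silence unit $1$. By Eq.~\eqref{eq:two}, replacing $Y_1^0$ with $\hat Y_1^0=\phi(\hat y_1(0))$ changes this mean by at most $C(\E w_1^2/N)^{1/2}$. Let $\tilde Y^\theta$ be the filtered activities of the reservoir from which unit $1$ has been deleted, with the same convention when the norm of its matrix exceeds $\kappa$. On $\mathcal E$ they coincide with $(\hat Y_l^\theta)_{l\ne1}$, and Eq.~\eqref{eq:filter} reads
\begin{equation}
\hat y_1(0)=u_1+\zeta_1(0)+\sum_{l\ne1}J_{1l}\,\tilde Y_l^{\tau_1}\;.
\end{equation}
Given the labels, $\tilde Y^{\tau_1}$ is independent of $\zeta_1$ and of the first row of $J$. The right-hand side is therefore conditionally Gaussian, with mean $u_1$ and variance $D+g^2|\tilde Y^{\tau_1}|^2/N$. By Eqs.~\eqref{eq:square} and \eqref{eq:var}, the mean squared difference between this variance and $V_{\tau_1}$ is at most $C/N$. The bound on $\partial_V\Phi$ and the Cauchy-Schwarz inequality conclude the proof.
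\end{proof}

\subsection{Between direct and feedback interactions}
\noindent By Lemma~\ref{lem:lln}, the timescale of a unit acts through the variance $V_\theta$. A very slow unit receives only direct interactions, and this variance then contains the mean activities of the other units but not their fluctuations. A very fast unit receives feedback interactions, and the fluctuations contribute in full. We now show that a gap remains for any two distinct timescales.

Suppose that $u_h\sim\mathcal N(0,1+q)$ with $q\in[0,1]$, independently of $\tau_h$. This is the distribution of $m_h\cdot s+b_h$ when $q=|s|^2/k$. We write $V_\theta(q)$ for the resulting variance. It also depends on $N$ and on the probability that $\tau_h=\tau'$, and the next bounds are uniform in both.

\begin{lemma}
\label{lem:gap}
The functions $V_\tau$ and $V_{\tau'}$ take values in $[D,D+1]$ and have Lipschitz constant at most $g^2/(1-\kappa)$. There is a constant $c_0>0$ such that $V_{\min(\tau,\tau')}(q)-V_{\max(\tau,\tau')}(q)\ge c_0$ for all $q\in[0,1]$.
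\end{lemma}

\begin{proof}
The range is immediate. To compare $q$ and $q'$, write $u_h=\sqrt{1+q}\,Z_h$ with the same Gaussian variables $Z_h$. By Eq.~\eqref{eq:L2}, the root mean square change of $y$ per unit is at most $|q-q'|/[2(1-\kappa)]$. The same holds for $Y^\theta$, and the Lipschitz bound follows from $|Y_h^\theta|\le1$.

For the gap, average over all the randomness and let $\Sigma$ be the spectral measure of the stationary process $\phi(y_1(t))$, without subtracting its mean. Its mass is at most one. Since the units are exchangeable,
\begin{equation}
\label{eq:spectral}
V_\theta=D+g^2\int\frac{\Sigma(d\omega)}{1+\omega^2\theta^2}\;,\qquad G(t):=\E\big[\phi(y_1(t))-\phi(y_1(0))\big]^2=2\int(1-\cos\omega t)\,\Sigma(d\omega)\;.
\end{equation}
Exchangeability also gives $\E(J\phi(y))_1^2\le1$, so that $\E y_1^2\le C$ by Eq.~\eqref{eq:filter}. By It\^o's formula, the increment of $\phi(y_1)$ is the sum of a drift term with second moment at most $Ct^2$ and a martingale with variance $\alpha t$, where $\alpha=\E[2D\phi'(y_1)^2/\tau_1]$. The bound on $\E y_1^2$ implies $c\le\alpha\le C$. Hence $G(t)\le Ct$ for $t\le1$, and there are constants $t_0\in(0,1]$ and $c_1>0$ with $G(t_0)\ge c_1$.

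For $\Omega\ge1$, averaging $G$ over $[0,1/\Omega]$ shows that $\Sigma(|\omega|>\Omega)\le C/\Omega$. Frequencies with $|\omega|<1/\Omega$ contribute at most $\Omega^{-2}$ to $G(t_0)$. Thus, for a large constant $\Omega$, the band $1/\Omega\le|\omega|\le\Omega$ has mass at least $c_1/8$. The first integrand in Eq.~\eqref{eq:spectral} is nonincreasing in $\theta$, and on this band its values at $\tau$ and $\tau'$ differ by at least a positive constant.
\end{proof}

Let $\mathcal V$ be the set of all pairs $(V_\tau,V_{\tau'})$ of functions on $[0,1]$ that satisfy the bounds of Lemma~\ref{lem:gap}. By the Arzel\`a-Ascoli theorem, it is compact in the uniform norm.

\section{Effective forces via the selection of timescales}
\subsection{A local selection rule}
\noindent Changing the timescale of unit $h$ moves the force by an amount of order $N^{-1/2}$ along $n_h$. To make these small changes add up, we select the units according to their own input and output weights.

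Fix a bounded measurable function $\beta:\R^k\times\R\to\R^k$ and a fraction $\vartheta\in(0,1]$ such that
\begin{equation}
\label{eq:budget}
\sqrt{2\pi}\,\|\beta\|_\infty\le a\,\vartheta\sqrt N\;.
\end{equation}
For each unit, independently, we first set $\lambda_h=1$ with probability $\vartheta$ and $\lambda_h=0$ otherwise. We then define
\begin{equation}
\mu_h=\frac{2\lambda_h\,\beta(m_h,b_h)}{a\vartheta\sqrt N}\;,\qquad T_h=\sqrt{\frac\pi2}\,|\mu_h|\,\mathrm{sgn}(n_h\cdot\mu_h)\in[-1,1]\;,
\end{equation}
and draw a sign $\epsilon_h=\pm1$ with probability $(1\pm T_h)/2$. The selected set is
\begin{equation}
S=\{h:\lambda_h=1,\ \epsilon_h=+1\}\;.
\end{equation}

Since $T_h$ is odd in $n_h$, the signs are fair coins independent of $(\lambda,m,b,J)$. Thus, seen from the reservoir, every unit has timescale $\tau'$ with probability $\vartheta/2$, independently of its inputs. Section~\ref{sec:cavity} applies, and the pair $(V_\tau,V_{\tau'})\in\mathcal V$ depends on $N$ and $\vartheta$ but not on $\beta$.

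The function $\beta$ only affects the output weights. Given $(\lambda,\epsilon,m,b,J)$, the vectors $r^S$ and $r^\emptyset$ are fixed, while the $n_h$ are independent, with density $1+\epsilon_hT_h\le2$ relative to the standard Gaussian. They are uniformly sub-Gaussian, with mean $\epsilon_h\mu_h$ and mean squared norm $k$. Separating their means from their fluctuations, we obtain
\begin{equation}
\label{eq:split}
F_S-F_\emptyset=f_\beta+X+X'\;,
\end{equation}
where, with $q=|s|^2/k$ and $w_h=2\lambda_h\epsilon_h\beta(m_h,b_h)/\vartheta$,
\begin{align}
f_\beta(s)&=\E_{m,b}\Big[\beta(m,b)\Big(\Phi\big(m\cdot s+b,V_{\tau'}(q)\big)-\Phi\big(m\cdot s+b,V_\tau(q)\big)\Big)\Big]\;,\label{eq:fbeta}\\
X(s)&=\frac a{\sqrt N}\sum_h(n_h-\epsilon_h\mu_h)\big(r_h^S(s)-r_h^\emptyset(s)\big)\;,\\
X'(s)&=\frac1N\sum_hw_h\big(r_h^S(s)-r_h^\emptyset(s)\big)-f_\beta(s)\;.
\end{align}
Here $(m,b)$ has the distribution of $(m_1,b_1)$. For every $s\in Q$,
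\begin{equation}
\label{eq:errors}
\E|X(s)|^2\le Ck\big(\vartheta+e^{-cN}\big)\;,\qquad\E|X'(s)|^2\le\frac{C\|\beta\|_\infty^2}{\vartheta N}\le C\vartheta\;.
\end{equation}
Indeed, the terms of $X$ are conditionally independent and centered, so the first bound follows from Eq.~\eqref{eq:stab} and $\E|S|=\vartheta N/2$. For the second, apply Lemma~\ref{lem:lln} to both reservoirs, using $\E|w_1|^2\le4\|\beta\|^2_\infty/\vartheta$. The deterministic term of the lemma equals $f_\beta(s)$ for $r^S$. It vanishes for $r^\emptyset$, because $\epsilon_1$ is then independent of the timescale.

\subsection{Completeness of the responses}
\noindent Equation~\eqref{eq:fbeta} defines $f_\beta$ for every pair in $\mathcal V$. The gap between the two variances makes these functions dense.

\begin{lemma}
\label{lem:dense}
Let $\mathcal K\subset C(Q;\R^k)$ be compact and let $\eta>0$. There is a finite set $\mathcal B$ of bounded functions such that, for every $f\in\mathcal K$ and every pair in $\mathcal V$, some $\beta\in\mathcal B$ satisfies $\sup_Q|f_\beta-f|<\eta$.
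\end{lemma}

\begin{proof}
Fix a pair in $\mathcal V$ and consider one component. Suppose that a finite signed measure $\nu$ on $Q$ annihilates every $f_\beta$. The distribution of $(m,b)$ has a positive density, so by continuity
\begin{equation}
\int_Q\Big[\Phi\big(m\cdot s+b,V_{\tau'}(q)\big)-\Phi\big(m\cdot s+b,V_\tau(q)\big)\Big]\nu(ds)=0\qquad\text{for all }m,b\;.
\end{equation}
Differentiate in $b$ and take the Fourier transform in $b$ at frequency one. The transform of $\phi'$ is $\pi\omega/\sinh(\pi\omega/2)$, which never vanishes. Hence
\begin{equation}
\int_Qe^{im\cdot s}\Big(e^{-V_{\tau'}(q)/2}-e^{-V_\tau(q)/2}\Big)\nu(ds)=0\qquad\text{for all }m\in\R^k\;.
\end{equation}
The factor in parentheses has no zeros, so $\nu=0$ by uniqueness of the Fourier transform. By the Hahn-Banach theorem, the linear space of the $f_\beta$ is dense. Finally, $f_\beta$ depends continuously on the pair. Thus each $\beta$ meets the required bound on an open subset of the compact set $\mathcal K\times\mathcal V$, and finitely many of these subsets cover it.
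\end{proof}

\subsection{Universality of the effective force}
\noindent The force $F_\emptyset$ is a random function of order one, which the selection must cancel. Since it lies in a fixed compact set with high probability, finitely many functions $\beta$ suffice for this as well.

\begin{theorem}
\label{thm:force}
Assume Eq.~\eqref{eq:hyp}. Fix $k$, a compact set $\mathcal K\subset C(Q;\R^k)$, and $\delta>0$. With probability tending to one as $N\to\infty$, the couplings have the following property: for every $f\in\mathcal K$ there is a set $S$ with
\begin{equation}
|S|\le\delta N\;,\qquad\sup_{s\in Q}|F_S(s)-f(s)|\le\delta\;.
\end{equation}
\end{theorem}

\begin{proof}
Let $0<\eta\le\delta/3$. We work on the event $\mathcal E\cap\{\|M\|\le2\sqrt N\}$, whose probability tends to one because $\|M\|^2\le\sum_h|m_h|^2$. There, by Eq.~\eqref{eq:stab}, the map $s\mapsto r^S(s)/\sqrt N$ has Lipschitz constant at most $C$ for every $S$.

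Given $(m,b,J)$, each component of $F_\emptyset$ is a centered Gaussian process with variance at most $a^2$, whose increments have variance at most $C|s-s'|^2$. By Kolmogorov's tightness criterion, there is a compact set $\mathcal K_0$, independent of $N$, that contains $F_\emptyset$ except with probability $\eta$. Apply Lemma~\ref{lem:dense} to the compact set of differences $\mathcal K-\mathcal K_0$. The resulting finite set $\mathcal B$ depends on neither $N$ nor $\vartheta$.

Fix $\vartheta\le\min(\delta,1)$. For large $N$, Eq.~\eqref{eq:budget} holds for every $\beta\in\mathcal B$, and we draw one set $S_\beta$ for each. With probability tending to one, all of them have at most $\vartheta N$ elements. In that case the vector $(r^{S_\beta}-r^\emptyset)/\sqrt N$ has norm at most $C\sqrt\vartheta$ and Lipschitz constant at most $C$. Dudley's entropy bound for sub-Gaussian processes \cite{vershynin} shows that the conditional mean of $\sup_Q|X|$ is at most $C_k\sqrt{\vartheta\log(2/\vartheta)}$, where $C_k$ may also depend on $k$. We choose $\vartheta$ so small that $\sup_Q|X|\le\eta$ for all $\beta\in\mathcal B$, except with probability $\eta$.

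For this $\vartheta$, the Lipschitz constant of $X'$ is bounded independently of $N$, because $|w_h|\le2\|\beta\|_\infty/\vartheta$ and the functions in $\mathcal V$ are uniformly Lipschitz. By Eq.~\eqref{eq:errors}, $X'(s)$ tends to zero in probability at each $s$. Using a finite grid in $Q$, we conclude that $\sup_Q|X'|$ tends to zero in probability.

Thus, with probability at least $1-2\eta-o(1)$, we have $F_\emptyset\in\mathcal K_0$ and $\sup_Q|F_{S_\beta}-F_\emptyset-f_\beta|\le2\eta$ for every $\beta\in\mathcal B$. Given $f\in\mathcal K$, choose $\beta$ with $f_\beta$ within $\eta$ of $f-F_\emptyset$. Then $S_\beta$ has the required properties. The existence of such sets depends only on the couplings, and $\eta$ is arbitrarily small.
\end{proof}

\section{Stationary distributions and mutual information}
\label{sec:law}
\noindent We now return to the coupled system of Eqs.~\eqref{eq:y} and \eqref{eq:x}, and study the stationary density $p$ of the visible layer at a finite value of $\tau_x$.

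\subsection{Loop between the reservoir and the visible layer}
\noindent Let $O(y)=aN^{-1/2}\sum_hn_h\phi(y_h)$ be the output of the reservoir, and let $\bar O(x)$ be its stationary mean conditioned on $x$.

\begin{lemma}
\label{lem:avg}
Fix $N$, the set $S$, and couplings in $\mathcal E$. Then $\int|\bar O(x)-F_S(\phi(x))|^2p(x)\,dx\to0$ as $\tau_x\to\infty$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $N$ and on the couplings. The function $O$ is bounded. Every coordinate is the sum of an Ornstein-Uhlenbeck process and a bounded term, so the stationary moments are bounded uniformly in $\tau_x$.

Start from stationarity at time $-T$, and remove $O$ from Eq.~\eqref{eq:x} during $[-T,0]$. By Girsanov's theorem and Pinsker's inequality, this changes the distribution of the paths by at most $C\sqrt{T/\tau_x}$ in total variation. In the modified system, the path of $x$ is independent of the reservoir noise on $[-T,0]$, and $\E\sup_{[-T,0]}|s(t)-s(0)|\to0$ as $\tau_x\to\infty$. Condition on this path and compare $y$ with a stationary reservoir whose input is frozen at $s(0)$, driven by the same noise on $[-T,0]$. By Eq.~\eqref{eq:path}, in the original system,
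\begin{equation}
\Big|\E\Big[\psi(x(0))\cdot\big(O(y(0))-F_S(s(0))\big)\Big]\Big|\le Ce^{-cT}+o(1)\qquad(\tau_x\to\infty)\;,
\end{equation}
uniformly over measurable $\psi$ with $|\psi|\le1$. Letting $T\to\infty$ shows that $\int|\bar O-F_S\circ\phi|\,p\,dx\to0$. Both functions are bounded, so the claim follows.
\end{proof}

\subsection{Universality of the stationary state}
\noindent Mutual information is not continuous under weak convergence, so we control the density in relative entropy. We use two known results. First, suppose that a probability measure $p$ satisfies $\int(\Delta\psi+v\cdot\nabla\psi)\,dp=0$ for all $\psi\in C_c^\infty(\R^k)$, with $v\in L^2(p)$. Then it has a weakly differentiable density, and $\nabla\log p$ is the orthogonal projection of $v$ onto the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(p)$ \cite{bogachev}. Second, let $\gamma$ be the standard Gaussian density and let $p_U\propto\gamma e^U$ with $U$ bounded. Then the logarithmic Sobolev inequality
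\begin{equation}
\label{eq:lsi}
\KL(p\,\|\,p_U)\le\frac12\,e^{\sup U-\inf U}\int\Big|\nabla\log\frac p{p_U}\Big|^2p\,dx
\end{equation}
holds \cite{holley}.

\begin{theorem}
\label{thm:law}
Assume Eq.~\eqref{eq:hyp}. Let $p^\star$ be a probability density on $\R^k$ and let $\delta>0$. With probability tending to one as $N\to\infty$, there is a set $S$ with $|S|\le\delta N$ such that
\begin{equation}
\int|p-p^\star|\,dx\le\delta
\end{equation}
for all $\tau_x$ above a threshold, which may depend on $N$ and on the couplings. If $p^\star$ has finite second moments and finite differential entropy, one can also require that every mutual information and conditional mutual information between disjoint groups of visible units lies within $\delta$ of its value under $p^\star$.
\end{theorem}

\begin{proof}
Suppose first that $p^\star=p_U$ with $U\in C_c^\infty(\R^k)$. The relation $f(\phi(x))=\nabla U(x)$ defines a continuous function on $Q$ that vanishes near the boundary. For any $\eta\in(0,\delta]$, Theorem~\ref{thm:force} provides $S$ with $|S|\le\eta N$ and $\sup_Q|F_S-f|\le\eta$. We may also assume that $\mathcal E$ holds.

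Testing the stationarity of the full system against functions of $x$ shows that $p$ satisfies the hypothesis of the first result, with $v=-x+\bar O$. Since $p$ has Gaussian tails, $\nabla\log p_U=-x+\nabla U$ belongs to the closure of the gradients. Hence $\nabla\log(p/p_U)$ is the projection of $\bar O-\nabla U$. By Lemma~\ref{lem:avg} and Eq.~\eqref{eq:lsi},
\begin{equation}
\limsup_{\tau_x\to\infty}\KL(p\,\|\,p_U)\le\tfrac12\,e^{\sup U-\inf U}\,\eta^2\;.
\end{equation}
Pinsker's inequality gives the first claim for small $\eta$. For the marginals on a group $A$ of visible units,
\begin{equation}
\KL(p_A\|\gamma_A)=\KL(p_A\|p_{U,A})+\int p_A\log\frac{p_{U,A}}{\gamma_A}\;.
\end{equation}
The first term is at most $\KL(p\|p_U)$, and the logarithm in the second is bounded. Thus $\KL(p_A\|\gamma_A)$ is as close as we wish to $\KL(p_{U,A}\|\gamma_A)$. Since $\gamma$ is a product, every mutual information, conditional or not, is a signed sum of such quantities. This gives the second claim.

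For a general $p^\star$, truncate $\log(p^\star/\gamma)$ to an interval $[-H,H]$, approximate the result boundedly and almost everywhere by functions $U\in C_c^\infty$, and normalize. As $H$ grows, this yields densities $p_U$ that converge to $p^\star$ in $L^1$. Under the additional assumptions, $\KL(p^\star\|\gamma)<\infty$. In each of the two approximation steps, the ratios to $\gamma$ are then dominated by one function in $L\log L(\gamma)$. By Jensen's inequality, the same is true of their marginals. Dominated convergence shows that all marginal relative entropies converge as well.
\end{proof}

Any finite list of targets can be realized in the same network, each with its own set $S$. In particular, the visible units can be divided into groups, and the matrix of mutual informations between the groups, as studied in \cite{prx,source}, can be brought arbitrarily close to that of any such target. All of this information is mediated by the reservoir, since the visible units have no couplings among themselves.

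\section{Connection between timescales and couplings}
\noindent Theorem~\ref{thm:force} does not say how large the reservoir must be. We now answer this question for a natural benchmark. Adding couplings $W\in\R^{k\times k}$ among the visible units would change their force by $Ws$, and we ask for the same change from timescales alone. For a probability measure $\nu$ on $Q$, the mean squared error per visible unit is
\begin{equation}
\mathrm{err}(S)=\frac1k\int_Q\big|F_S(s)-F_\emptyset(s)-Ws\big|^2\,\nu(ds)\;.
\end{equation}
The same definition applies to an arbitrary assignment of positive timescales in place of $S$. Both $W$ and $\nu$ are fixed before the couplings are drawn.

\begin{theorem}
\label{thm:size}
Assume Eq.~\eqref{eq:hyp}.
\begin{enumerate}
\item[(i)] Let $g\le2/5$, $\Lambda>0$, and $\delta\in(0,1)$. There is a constant $C_*$, independent of $k$, $N$, $W$, and $\nu$, with the following property. If $\|W\|\le\Lambda$ and $N\ge C_*k^2$, then with probability at least $1-\delta$ there is a set $S$ with $\mathrm{err}(S)\le\delta$ and $|S|\le C_*k\sqrt N$.
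\item[(ii)] Let $W$ be orthogonal and let $\nu$ be uniform on $Q$. With probability at least $1-C/N$, every set with $\mathrm{err}(S)\le1/12$ satisfies $|S|\sqrt{\log(eN/|S|)}\ge ck\sqrt N$.
\item[(iii)] Let $W$ and $\nu$ be as in (ii), and let $L>0$. If $N\log(2+L)<ck^2$, then with probability at least $1-C/N$ no choice of real timescales $\tau_h\in[\tau e^{-L},\tau e^{L}]$ has error at most $1/12$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
For a bounded function $\chi$ and a radius $R$, we take
\begin{equation}
\beta(m,b)=\chi(b)\,k\,Wm\,\mathbf 1_{\{|m|\le R\}}\;.
\end{equation}
Without the indicator, Gaussian integration by parts in $m$ turns Eq.~\eqref{eq:fbeta} into $\Gamma_\chi(q)\,Ws$, where
\begin{equation}
\Gamma_\chi(q)=\E_b\Big[\chi(b)\Big(\partial_u\Phi\big(b,q+V_{\tau'}(q)\big)-\partial_u\Phi\big(b,q+V_\tau(q)\big)\Big)\Big]\;.
\end{equation}
The coordinates of $\sqrt k\,m$ are orthonormal, and $|m|>R$ has probability at most $R^{-2}$. Bessel's inequality therefore bounds the effect of the indicator, and
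\begin{equation}
\label{eq:bias}
|f_\beta(s)-Ws|\le\Lambda\sqrt k\,\Big(\sup_{[0,1]}|\Gamma_\chi-1|+\frac{2\|\chi\|_\infty}{R}\Big)\;.
\end{equation}

We claim that the functions $\Gamma_\chi$ are dense in $C([0,1])$ for each pair in $\mathcal V$. Let $U_1>U_2$ be the two functions $q+V_\tau(q)$ and $q+V_{\tau'}(q)$. Both are strictly increasing, because $g^2/(1-\kappa)\le0.16/0.18<1$. If a signed measure $\varrho$ annihilates all $\Gamma_\chi$, a Fourier transform in $b$ gives
\begin{equation}
\int\Big(e^{-\omega^2U_1(q)/2}-e^{-\omega^2U_2(q)/2}\Big)\varrho(dq)=0\qquad\text{for all }\omega\;.
\end{equation}
By uniqueness of the Laplace transform, $\varrho$ has the same image under $U_1$ and $U_2$. If $\varrho\ne0$, let $q_*$ be the largest point of its support. The supports of the two images end at $U_1(q_*)$ and $U_2(q_*)$, which are different. Thus $\varrho=0$, and the claim follows from the Hahn-Banach theorem.

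By compactness of $\mathcal V$, for every $\eta>0$ there is a number $H$ such that each pair admits a function $\chi$ with $\|\chi\|_\infty\le H$ and $\sup|\Gamma_\chi-1|\le\eta$. None of this involves $k$. We choose $\eta$, and then $R$, so that the right-hand side of Eq.~\eqref{eq:bias} is at most $\sqrt{\delta k}/2$. Next, we set
\begin{equation}
\vartheta=\frac{\sqrt{2\pi}\,H\Lambda R}{a}\,\frac k{\sqrt N}\;.
\end{equation}
This fraction is at most one for large $C_*$, and it satisfies Eq.~\eqref{eq:budget}. It determines the pair in $\mathcal V$, for which we choose $\chi$. By Eq.~\eqref{eq:errors},
\begin{equation}
\E\int|X+X'|^2\,d\nu\le Ck\big(\vartheta+e^{-cN}\big)\le\frac{\delta^2k}8
\end{equation}
if $C_*$ is large. By Markov's inequality, $\int|X+X'|^2d\nu\le\delta k/4$ and $|S|\le\vartheta N/\delta$ each hold with probability at least $1-\delta/2$. Equation~\eqref{eq:split} completes the proof.
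\end{proof}

\begin{proof}[Proof of (ii)]
Here $\int|Ws|^2d\nu=k/3$. If the error is at most $1/12$, the Cauchy-Schwarz inequality gives
\begin{equation}
\label{eq:overlap}
\frac k6\le G(S):=\int Ws\cdot(F_S-F_\emptyset)\,d\nu=\frac a{\sqrt N}\sum_hn_h\cdot W\!\int s\,\big(r_h^S-r_h^\emptyset\big)\,d\nu\;.
\end{equation}
Condition on $(m,b,J)$, with $J$ in $\mathcal E$. For a fixed set of size $\ell\ge1$, the variable $G(S)$ is a centered Gaussian. By Bessel's inequality and Eq.~\eqref{eq:stab}, its variance is at most $C\ell/N$. For a suitable constant $C$, it exceeds $C\ell\sqrt{\log(eN/\ell)/N}$ with probability at most $(eN/\ell)^{-3\ell}$. There are at most $(eN/\ell)^\ell$ sets of size $\ell$, and $\sum_{\ell=1}^N(eN/\ell)^{-2\ell}\le1/N$. A union bound and Eq.~\eqref{eq:overlap} give the claim.
\end{proof}

\begin{proof}[Proof of (iii)]
Condition as in (ii), and regard $G$ as a Gaussian process indexed by $(\log\tau_h)_h$ in a cube of side $2L$. Equation~\eqref{eq:filter} holds for any positive timescales, by the same contraction argument. Take two assignments whose logarithms differ by at most $d$ in each coordinate, and drive both reservoirs with the same noise. The mean squared difference of the two processes $\zeta_h$ is at most $2D[1-\mathrm{sech}(d/2)]\le Dd^2/4$. The two transfer functions $(1+i\omega\tau_h)^{-1}$ have modulus at most one and differ by at most $d/2$. Subtracting the two versions of Eq.~\eqref{eq:filter}, with solutions $y$ and $y'$, we obtain
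\begin{equation}
(1-\kappa)\big(\E|y-y'|^2\big)^{1/2}\le Cd\sqrt N\;.
\end{equation}
By Bessel's inequality, the corresponding increment of $G$ has standard deviation at most $C\min(d,1)$. In this metric, the cube has diameter at most $C$ and is covered by $(1+CL/\eta)^N$ balls of radius $\eta$. Moreover, $G$ vanishes at its center. Dudley's bound and Gaussian concentration \cite{vershynin,blm} give $\sup G\le C\sqrt{N\log(2+L)}$, except with probability $e^{-cN}$. This is incompatible with Eq.~\eqref{eq:overlap} when $N\log(2+L)<ck^2$.
\end{proof}

Hence, at fixed accuracy and in the sense of Theorem~\ref{thm:size}, a bounded number of reservoir units with two possible timescales replaces one adjustable coupling. Continuous timescales in a fixed range can save only a constant factor. The number of units that our rule modifies is optimal up to the square root of a logarithm.

\section{Discussion}
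\noindent We have shown that, in a large noisy reservoir with weak random recurrence, timescales alone can set the effective force and the stationary distribution of a slow visible layer. The effective self-interaction identified in \cite{source} can thus approximate any continuous function of the visible activities while all couplings stay fixed. The reservoir needs no internal separation of timescales: any two distinct values suffice, although our constants grow as they approach each other. What is needed is that units with different timescales respond differently to the fluctuations of their neighbors. This suggests that a process acting only on kinetics, such as a change of membrane time constants or of turnover rates, could reconfigure the stationary function of a network without rewiring it.

Our results have clear limits. The assumption $g<1/2$ guarantees contraction for all timescales, and we prove nothing about stronger recurrence or chaotic reservoirs. Theorems~\ref{thm:force} and \ref{thm:law} hold at fixed $k$ and give no rate in $N$, nor an explicit threshold for $\tau_x$. Theorem~\ref{thm:size} gives the optimal order in $k$, but for one linear target at a time and in mean square. Finally, our selection rule uses knowledge of the target and of the input and output weights of each unit. Whether a simple error-driven adaptation of the timescales can find the same configurations is an open question.

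\end{document}
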